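# The Exact Convergence Exponent of Relaxed Extragradient and Multistage Gradient Algorithms with Prescribed Nonnegative Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p=\log_2(1+\sqrt2)$. We study $N$ iterations of explicit $m$-stage gradient algorithms whose coefficients are nonnegative and prescribed in advance. For fixed $m$, we prove that the best worst-case error on smooth convex functions is $N^{-p+o(1)}$. If no stage is longer than the full step, it is $m^{-2}N^{-p}(mN)^{o(1)}$, uniformly in $m$. Consequently, $p$ is the exact exponent of the relaxed extragradient algorithm with prescribed nonnegative parameters for the least-squares split feasibility problem. Here the worst case includes inconsistent problems and all viscosity contractions.

## 1. Introduction

Many inverse problems in imaging and radiation therapy can be posed as split feasibility problems [1–3], and many methods for solving them contain an extragradient step. In this paper we determine how much worst-case speed such steps can buy.

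Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Its least-squares form, which also makes sense in the inconsistent case, is

$$\min_{x\in C}\ \varphi(x):=\tfrac12\|Ax-\operatorname{proj}_QAx\|^2 .\tag{1}$$

Byrne's CQ algorithm [3] is the projected gradient method

$$x^{k+1}=\operatorname{proj}_C\big(x^k-\lambda_k\nabla\varphi(x^k)\big),\qquad \nabla\varphi=A^*(I-\operatorname{proj}_Q)A.\tag{2}$$

Following Korpelevich [4], Ceng, Ansari and Yao [5] added a second gradient evaluation. Yu, Kang and Kwun [6] then introduced the relaxed extragradient algorithm

$$\begin{aligned}y^k&=\operatorname{proj}_C\big[x^k-\delta_k\nabla\varphi(x^k)+\alpha_k(Fx^k-x^k)\big],\\ x^{k+1}&=\operatorname{proj}_C\big[x^k-\lambda_k\nabla\varphi(y^k)+\mu_k(y^k-x^k)\big],\end{aligned}\tag{3}$$

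where $F$ is a contraction. They proved strong convergence for short steps, without a rate. Can some choice of the parameters, long steps included, make (3) faster than (2)?

The answer for one gradient per iteration is now known, and is governed by

$$p=\log_2(1+\sqrt2)=1.2715\ldots$$

Altschuler and Parrilo [7] obtained the error $O(N^{-p})$ for gradient descent with their silver stepsizes, and Bok and Altschuler [8] allowed projections. Ma and Chen [9] showed that prescribed nonnegative steps cannot give Nesterov's rate $O(N^{-2})$ [10]. Ye and Liu [11] proved that the exponent $p$ is optimal. Jeong and Hong [12] proved optimality up to a constant factor, for all real steps.

These lower bounds do not cover (3). Their hard functions reveal a new piece only after a selected long step. An extragradient method evaluates the gradient ahead of its iterate, so it can see that piece early and react to it.

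We prove that this does not improve the exponent. Our results concern explicit algorithms with $m$ gradient evaluations per iteration and prescribed nonnegative coefficients of any size.

* For each fixed $m$, the optimal exponent is $p$ (Theorems 7(a) and 8).
* If no stage is longer than the full step, the optimal error is $m^{-2}N^{-p}$ up to a factor $(mN)^{o(1)}$ (Theorems 7(b) and 8). This class contains Korpelevich's method. It also contains the heavy-ball and Nesterov methods with nonnegative parameters, restarted every $m$ evaluations.
* The optimal exponent of (3) for problem (1) is $p$, when inconsistent problems and all contractions are allowed (Theorem 9).

In terms of the total number $n=mN$ of evaluations, the second error is $n^{-p+o(1)}m^{-(2-p)}$. This describes the whole passage from the silver rate to Nesterov's rate. Within that class, the rate $n^{-2+o(1)}$ requires $m=n^{1-o(1)}$.

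The lower bound rests on a dichotomy. If evaluations far from the iterate carry little weight, the algorithm behaves locally like gradient descent, and a construction from [11] applies. If they carry substantial weight, a staircase function of the kind used by Nemirovsky and Yudin [13] throws the iterate far away. The main task is to connect many such local constructions while hiding each one from all earlier evaluations.

## 2. Preliminaries

All spaces below are Euclidean. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We use three standard facts.

* A nonnegative differentiable function has zero gradient wherever it vanishes.
* A sum of $L$-smooth terms in which only consecutive terms share variables is $2L$-smooth.
* If $\Phi\ge0$ is convex and $L$-smooth, so is its *truncation* $\min_u\{\Phi(u)+G\|x-u\|\}$. The truncation is $G$-Lipschitz, lies between $0$ and $\Phi$, and is monotone in every direction in which $\Phi$ is. Its gradient equals $\nabla\Phi$ wherever $\|\nabla\Phi\|\le G$.

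**Lemma 1.** *Let $\ell_1,\dots,\ell_R$ be affine functions with $\|\nabla\ell_i\|\le G$, let $\ell_0=0$, and put*

$$[\ell_1,\dots,\ell_R](x)=\min_u\Big\{\max_{0\le i\le R}\ell_i(u)+\tfrac14\|x-u\|^2\Big\}.$$

*This function is nonnegative, convex and $\frac12$-smooth, and lies between $\max_i\ell_i-G^2$ and $\max_i\ell_i$. Its gradient at $x$ is a convex combination $\sum_{i=0}^R\omega_i\nabla\ell_i$, in which $\omega_i=0$ whenever $\ell_i(x)<\ell_j(x)-4G^2$ for some $j$.*

*Proof.* The function is a Moreau envelope. Its gradient $(x-u)/2$ is a subgradient of $\max_i\ell_i$ at the minimizing point $u$. Hence $\|x-u\|\le2G$ and $|\ell_i(u)-\ell_i(x)|\le2G^2$. The assertions follow. ∎

We call the piece $\ell_i$ *active* if $\omega_i>0$.

**Lemma 2** (see [11, Lemma 3.2]). *For every $\chi>1$ there is $\kappa>0$ with the following property. Let $\eta_1,\dots,\eta_j\ge0$ have sum $s$, where $j\ge0$, and let $\eta>2$. There are a nonnegative convex $1$-smooth function $f$ on $\mathbb R^2$ and a number $\bar y>0$ such that*

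$$f(x,y)=0\quad(x\le0,\ y\ge0),\qquad \partial_yf(x,y)=0\quad(y\ge\bar y).$$

*Gradient descent on $f/2$ from $(1,0)$ with steps $\eta_1,\dots,\eta_j,\eta$ satisfies $x>0$ and $0\le y<\bar y$ before every step, and ends with*

$$y=\bar y+\frac{\eta-2}{\chi(\kappa+s)}.$$

Since this $f$ is convex and vanishes on a quadrant, $\partial_xf\ge0$ and $\partial_yf\le0$ everywhere.

The next lemma adapts the chain construction and splitting argument of Jung, Cho and Yun and of Ye and Liu; see [11]. We need a version that counts small steps by their size, so we include a proof.

**Lemma 3.** *Let $q>p$. There is $c_q>0$ with the following property. Let $\eta_0,\dots,\eta_n\ge0$, with $n\ge1$ and $\eta_0,\eta_n>2$, and put $\nu=\sum_i\min\{1,\eta_i\}$. There are a nonnegative convex $1$-smooth function $\Phi(t,z)$ on some $\mathbb R\times\mathbb R^d$, a unit vector $e\in\mathbb R^d$ and a number $l\ge0$ such that*

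$$\Phi(t,0)=0\ \ (t\le0),\qquad \partial_t\Phi\ge0,\qquad\langle e,\nabla_z\Phi\rangle\le0.\tag{4}$$

*Gradient descent on $\Phi-t$ from the origin with steps $\eta_0,\dots,\eta_n$ satisfies $\langle e,z\rangle\le l$ before every step, and ends with*

$$\langle e,z\rangle\ge l+c_q(\eta_0-2)(\eta_n-2)\nu^{-q}.$$

*Proof.* Put $\chi=4^{q-p}$. Select indices $0=i_0<\dots<i_d=n$ with $\eta_{i_j}>2$, and let $s_j$ be the sum of the steps strictly between $i_{j-1}$ and $i_j$. Apply Lemma 2 to these steps followed by $\eta_{i_j}$, obtaining $f_j$ and $\bar y_j$. Put

$$z_0=t,\quad l_0=2,\quad D_1=\eta_0-2,\quad l_j=D_j\bar y_j,\quad D_{j+1}=D_j\frac{\eta_{i_j}-2}{\chi(\kappa+s_j)},$$

$$\Phi=\psi(t)+\sum_{j=1}^d\frac{D_j^2}{2}f_j\Big(\frac{z_{j-1}-l_{j-1}}{D_j},\frac{z_j}{D_j}\Big),$$

where $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,t/2\}\}$. Let $e$ be the last coordinate vector and $l=l_d$. Then $\Phi$ is $1$-smooth and satisfies (4).

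After step $i_{j-1}$ we have $z_{j-1}=l_{j-1}+D_j$, and all later coordinates vanish. This is clear for $j=1$. While $z_{j-1}>l_{j-1}$, the preceding term has zero derivative in $z_{j-1}$; for $j=1$ that term is $\psi(t)-t$. While $z_j\le l_j$, the later terms vanish. So $(z_{j-1},z_j)$ follows the rescaled trajectory of Lemma 2 through step $i_j$, which completes the induction. In the end $z_d=l+D_{d+1}$.

It remains to select the indices. Let $\beta_1,\dots,\beta_k$ be the positive numbers among $\eta_1-2,\dots,\eta_{n-1}-2$, in order. They divide the other interior steps into $k+1$ possibly empty runs. Let $w_0,\dots,w_k$ be the sums of these runs, each increased by $\kappa+2$.

For $T\subset\{1,\dots,k\}$, delete the $\beta_i$ with $i\in T$ from the list $w_0,\beta_1,w_1,\dots,\beta_k,w_k$. Let $\sigma_0,\dots,\sigma_{|T|}$ be the sums of the resulting segments, and put

$$U(T)=\chi^{|T|}\prod_j\sigma_j\Big/\prod_{i\in T}\beta_i .$$

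The selection $T$ gives $D_{d+1}\ge(\eta_0-2)(\eta_n-2)/(\chi U(T))$. Since $w_j\ge1$ and $\sum w_j\le(\kappa+2)\nu$, it suffices to prove

$$\min_TU(T)\le\Big(\sum_jw_j^{1/q}\Big)^q.\tag{5}$$

We first note that $(1+x^p)(1+y^p)\le2$ for $x,y\ge0$ with $x+y=1$. Equality holds at $x=0$ and $x=\frac12$. Between these points the derivative has the sign of $y^{1-p}+y-x^{1-p}-x$, a concave function of $x$ that vanishes at $\frac12$. So the maximum is at an endpoint. It follows that

$$1-x^q-y^q\ge(xy)^p\ge\chi(xy)^q.\tag{6}$$

We prove (5) by induction on $k$, the case $k=0$ being trivial. Its left side is continuous in $\beta\in[0,\infty)^k$. It tends to zero at infinity, as the choice $T=\{i:\beta_i\ge1\}$ shows. We may therefore assume that $\beta$ maximizes it. Some nonempty $T$ then minimizes $U$, since otherwise we could increase $\beta_1$.

Adding $i$ to $T$ multiplies $U$ by $\chi\sigma'\sigma''/[\beta_i(\sigma'+\sigma''+\beta_i)]$, where $\sigma',\sigma''$ are the sums of the two new segments. This factor is strictly increasing in $\sigma'$ and $\sigma''$. Hence minimizing sets satisfy

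$$U(T\cup T')\,U(T\cap T')\le U(T)\,U(T'),$$

with strict inequality if they are nonempty and disjoint. So the intersection $T_0$ of all nonempty minimizing sets is nonempty and minimizing.

The empty set is minimizing too, since otherwise we could decrease some $\beta_i$ with $i\in T_0$. Suppose that $T_0$ has two elements. Move the corresponding $\beta$'s slightly apart, keeping their sum. This gives a maximizer at which only $\emptyset$ is minimizing, which is impossible. Thus $T_0=\{i\}$.

Let $\sigma',\sigma''$ be the sums on the two sides of $\beta_i$, and let $\sigma=\sigma'+\sigma''+\beta_i=\min U$. The equality $U(\emptyset)=U(\{i\})$ reads

$$\sigma^2-(\sigma'+\sigma'')\sigma-\chi\sigma'\sigma''=0.$$

By (6), $\sigma\le(\sigma'^{1/q}+\sigma''^{1/q})^q$. No further selection lowers $U(\{i\})$, so $\sigma'$ and $\sigma''$ are the minima for the two shorter lists. The induction hypothesis gives (5). ∎

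**Lemma 4** (see [10, Section 2.2]). *Let $g$ be $L$-smooth and $L/\varkappa^2$-strongly convex, with minimizer $\hat y$. Put $y_1=u_0$ and*

$$u_l=y_l-\tfrac1L\nabla g(y_l),\qquad y_{l+1}=u_l+\tfrac{\varkappa-1}{\varkappa+1}(u_l-u_{l-1}).$$

*Then $\|u_l-\hat y\|^2\le(1+\varkappa^2)(1-1/\varkappa)^l\|u_0-\hat y\|^2$.*

**Lemma 5** (see [7, 8]). *There is an absolute constant $c'$ such that, for every $N$, some $N$ nonnegative stepsizes make the projected gradient method satisfy*

$$f(x^N)-f(x^*)\le c'N^{-p}\|x^0-x^*\|^2$$

*for every convex $1$-smooth $f$, every closed convex set containing $x^0$, and every minimizer $x^*$ of $f$ on that set.*

## 3. Main Results

**Algorithm 6.** Fix $m,N\ge1$ and nonnegative numbers $a^k_{lj}$, $b^k_l$. Given $f$ and $x^0$, compute, for $0\le k<N$,

$$\begin{aligned}y^{k,l}&=x^k-\sum_{j<l}a^k_{lj}\nabla f(y^{k,j}),\qquad 1\le l\le m,\\ x^{k+1}&=x^k-\sum_{l=1}^mb^k_l\nabla f(y^{k,l}).\end{aligned}\tag{7}$$

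We call $y^{k,l}$ a *query*, $b^k_l$ its *weight*, and $c^k_l=\sum_ja^k_{lj}$ its *reach*. The *length* of iteration $k$ is $h_k=\sum_lb^k_l$. The length of a set of iterations is the sum of their lengths. We say that *no stage is longer than the full step* if

$$c^k_l\le h_k\qquad\text{for all }k,l.\tag{8}$$

In Runge–Kutta terms, the abscissae lie in $[0,1]$. The worst-case error is

$$\mathcal E=\sup\frac{f(x^N)-f(x^*)}{\|x^0-x^*\|^2},$$

where the supremum is over all dimensions, convex $1$-smooth functions $f$, minimizers $x^*$, and points $x^0\ne x^*$.

**Theorem 7.** *Let $\varepsilon>0$.*

*(a) Every instance of Algorithm 6 satisfies $\mathcal E\ge cN^{-p-\varepsilon}$, where $c>0$ depends only on $\varepsilon$ and $m$.*

*(b) Under (8), $\mathcal E\ge c\,m^{-2-\varepsilon}N^{-p-\varepsilon}$, where $c>0$ depends only on $\varepsilon$.*

*Proof.* Put $r=m$ in case (a) and $r=1$ in case (b). Let $n=mN$, $0<\eta<\min\{\frac12,\frac\varepsilon5\}$ and $q=p+\eta$. Constants may depend on $\eta$ and $r$. We show that

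$$\mathcal E\le m^{-2}N^{-q}n^{-4\eta}\tag{9}$$

is impossible for large $n$. Bounded $n$ is covered by (10) below.

For a set $J$ of iterations put $\nu_J(s)=\sum_{k\in J}\min\{1,h_k/s\}$. We write $\nu(s)$ when $J$ contains all iterations.

The *rate* of an affine function $\sigma$ at a query is $-\langle\nabla\sigma,\nabla f\rangle$. If the rate lies in $[\alpha,\beta]$ throughout iteration $k$, then $\sigma(x^{k+1})-\sigma(x^k)\in[\alpha h_k,\beta h_k]$. The same holds for $y^{k,l}$, with $c^k_l$ in place of $h_k$.

**Step 1. Two preliminary bounds.** Let $S=\sum_kh_k$. For $f(x)=sx^2/2$ we have $x^N=P(s)x^0$, where $P(s)=1-Ss+\cdots$ has degree at most $n$. Thus $|uP(u^2)|\le\sqrt{2\mathcal E}$ on $[-1,1]$. Markov's polynomial inequality, applied once and three times, gives

$$1\le(2n+1)^2\sqrt{2\mathcal E},\qquad 6S\le(2n+1)^6\sqrt{2\mathcal E}.\tag{10}$$

Next we show that

$$\mathcal E\ge\frac{c}{s(1+\nu(s))^3}\qquad(s\ge m^2).\tag{11}$$

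Group the iterations in order, closing a group as soon as its length reaches $s$. There are at most $n_0=\lfloor\nu(s)\rfloor+1$ groups. Each consists of a run of length less than $s$ and at most one closing iteration.

Take $x^0=0$ and $f=[\ell_1,\dots,\ell_{2R}]$, where $\ell_i(x)=(2R+1-i)\Delta-x_i$ and $\Delta\ge5$. The rates of the coordinates are nonnegative and have sum at most $1$. Some zero of $f$ has squared norm at most $8\Delta^2R^3$. Hence $\mathcal E\ge1/(32\Delta R^2)$ whenever $x^N_{R+1}\le\Delta/2$.

In case (a), take $R=mn_0$ and $\Delta=2sn_0+5$. Number the queries of the closing iterations consecutively. We claim that at the $i$th one no piece of index greater than $i$ is active. Indeed, by induction the coordinates of index at least $i$ have been moved only by the runs. They lie in $[0,sn_0]$, and Lemma 1 applies. In particular, $x^N_{R+1}\le sn_0$.

In case (b), take $\Delta=5$ and $R=\lceil4\sqrt s\,n_0\rceil$. If $\ell_i$ is active at a query $y$, then $y_j\ge i-j$ for $1\le j<i$. So one query raises the largest index active so far by at most one. If that index is $i_0$ before a run, then (8) gives $\sum_{j>i_0}y_j\le s$ throughout the run. The run therefore raises it by at most $1+\sqrt{2s}$, and a group by at most $4\sqrt s$. Thus $x^N_{R+1}=0$. This proves (11).

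**Step 2. Choice of a scale.** Assume (9), with $n$ large. By (10) and (11), $S\le n^7$ and $\nu(s_1)\ge cn^\eta$, where $s_1=m^2N^qn^\eta$. In particular, $s_1\le S$.

We use a Pólya peak argument; a similar choice of scale occurs in [12]. Let $s_2$ maximize $s^{1/q}\nu(s)$ on $(0,s_1]$. Since $\nu\le N$, we have $s_2\ge m^2n^\eta$. Put $\zeta=\eta/14$, let $\tau$ maximize $s^\zeta\nu(s)$ on $[s_2,\infty)$, and put $K=\nu(\tau)$. Then $\tau\le S$ and $K\ge\nu(s_1)S^{-\zeta}$, so

$$m^2n^\eta\le\tau\le n^7,\qquad K\ge cn^{\eta/2}.\tag{12}$$

The two maximality properties give

$$\nu(\tau/T)\le T^{1/q}K,\qquad\nu(T\tau)\le T^{-\zeta}K\qquad(T\ge1).\tag{13}$$

Since $\log(1+x)\le\int_1^\infty\min\{1,x/T\}\,dT/T$, it follows that

$$\sum_k\log(1+h_k/\tau)\le K/\zeta.\tag{14}$$

Define $\vartheta$ by $\vartheta^{1-1/q}=\frac12$, and call iteration $k$ *long* if $h_k\ge\vartheta\tau$. The other iterations contribute at most $\vartheta\nu(\vartheta\tau)\le K/2$ to $K$. So there are at least $K/2$ long iterations.

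Form disjoint intervals of iterations, called *cells*, each beginning and ending with a long iteration and containing exactly $2r+2$ long iterations. We obtain at least $K/(5r+5)$ cells. Put $q_1=p+\eta/2$. For a large constant $M\ge1$, at least half of the cells $J$ satisfy

$$\sum_{k\in J}h_k\le M\tau,\qquad\nu_J(\tau/T)\le MT^{1/q_1}\quad(T\ge1).\tag{15}$$

Indeed, at most $\nu(M\tau)\le M^{-\zeta}K$ cells violate the first condition. A cell violating the second has $\sum_{j\ge0}2^{-j/q_1}\nu_J(2^{-j}\tau)>M/2$. By (13), these sums add up to $O(K)$ over all cells.

Among the cells satisfying (15), keep every $(\lceil M/\vartheta\rceil+1)$th. We obtain cells $J_1,\dots,J_I$, with $I\ge c_0K$, such that the iterations between consecutive ones have length at least $M\tau$.

**Step 3. An amplifier for each cell.** Fix a constant $Y\ge1$; note that $M$ and $c_0$ do not depend on it. Put $B=5\cdot16^r$.

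Let $k_*$ be an iteration of a cell $J$ that is preceded in $J$ by $r$ long iterations. Put $k_{r+1}=k_*$. For $j=r,\dots,1$, let $k_j$ be the largest index such that the iterations $k_j,\dots,k_{j+1}-1$ have length at least $B$. Since $\vartheta\tau\ge B$, the index $k_1$ is no earlier than the $r$th long iteration before $k_*$.

We claim that, for large $n$, every selected cell $J$ has an index $k_*$ and an *amplifier*. This is a nonnegative, convex, Lipschitz and $\frac12$-smooth function $\Phi(t,z)$ satisfying (4), with an *output* $v=\langle e,z\rangle-l$, where $\|e\|=1$ and $l\ge0$, that has the following property.

> **(A)** Suppose that $(t,z)=(0,0)$ at $x^{k_1}$. Suppose also that, from iteration $k_1$ to the end of $J$, the $(t,z)$-gradient at each query is
> $$\nabla\Phi(t-\theta_0,z)+(-\pi,\rho e),$$
> where $\pi,\rho$ may depend on the query and
>
> 1. $\theta_0=\max_{k_1\le k\le k_*}t(x^k)$;
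> 2. $0\le\pi\le1$, and $\pi=1$ from iteration $k_*$ on;
> 3. $0\le\rho\le Y$, and $\rho=0$ at queries with reach at most $\tau$ and $v\le0$.
>
> Then $v\ge Y\tau$ at the end of $J$.

Fix $q_0\in(p,q_1)$. Choose a constant $T>2/\vartheta$ so large that

$$c_{q_0}(\vartheta T-2)^2(MT^{1/q_1})^{-q_0}\ge(Y+2)T.$$

Put $G=1+\exp(MT)$ and $G_1=G+1+Y$, and choose $\xi>0$ with

$$\big(2(MT+2)\exp(2MT)+1\big)G_1\xi\le1.\tag{16}$$

Call a query *far* if its reach exceeds $\xi\tau$. Let $J'$ be the part of $J$ that starts at its $(r+1)$th long iteration.

*Case 1: the far queries of $J'$ have total weight at most $\xi\tau$.* Let $k_*$ be the last but one long iteration of $J$. Then $k_1\in J'$. Apply Lemma 3, with exponent $q_0$, to the steps $Th_k/\tau$ from $k_*$ to the end of $J$. Multiply the variables and the function values by $\tau/T$, and then raise the level $l$ by $\tau$.

We obtain a $(T/\tau)$-smooth function $\Phi$. Let $\bar x^k$, $k\ge k_*$, be gradient descent on $\Phi-t$ from the origin with steps $h_k$. By (15), it has $v\le-\tau$ before every step and $v\ge(Y+1)\tau$ at the end. Each step multiplies the gradient norm of $\Phi-t$ by at most $1+Th_k/\tau$, so $\|\nabla\Phi(\bar x^k)\|\le G$. Truncate $\Phi$ at $G$, which leaves this trajectory unchanged.

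Consider a run as in (A), in the coordinates $(t-\theta_0,z)$. For $k_1\le k<k_*$ put $\bar x^k=(t(x^k)-\theta_0,0)$. At these points $\nabla\Phi=0$ and $v\le-\tau$. Let $d_k$ be the distance from the actual iterate to $\bar x^k$, and put

$$E_k=\sum_{k_1\le j<k}\sum_lb^j_l\,\big\|\nabla\Phi(y^{j,l})+(0,\rho e)-\nabla\Phi(\bar x^j)\big\|.$$

Up to $k_*$, both $\|z\|$ and the total decrease of $t$ are at most $E_k$. Afterwards $\pi=1$, so $d_{k+1}-d_k\le E_{k+1}-E_k$. Hence $d_k\le2E_k$ throughout.

A query that is not far lies within $G_1\xi\tau$ of its iterate. As long as $2E_k+G_1\xi\tau\le\tau$, it has $v\le0$ and hence $\rho=0$. Writing $W_k$ for the far weight of iteration $k$, we get

$$E_{k+1}\le(1+2Th_k/\tau)E_k+G_1(T\xi h_k+2W_k).$$

This gives $E_k\le(MT+2)\exp(2MT)G_1\xi\tau$, so the required condition persists by (16). The final distance is at most $\tau$, and (A) follows.

*Case 2: the far queries of $J'$ have total weight greater than $\xi\tau$.* Choose a constant $T_1\ge1$ with $MT_1^{1/q_1-1}\le\xi/2$. By (15), the iterations of $J$ shorter than $\tau/T_1$ have total length at most $\xi\tau/2$, and there are at most $MT_1$ others. So some iteration $k_*\in J'$ has far weight at least $\xi_1\tau$, where $\xi_1=\xi/(2MT_1)$.

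Put

$$R=(r+1)m,\quad\Gamma=\frac{Y(M+1)}{\xi_1},\quad\beta=\frac{\xi}{4M},\quad\Delta=(rB+9)\Gamma^2R,$$

$$\Phi=[\ell_1,\dots,\ell_R],\qquad\ell_i=\beta t-\Gamma\sqrt R\,z_i-i\Delta,\qquad e=\frac{(1,\dots,1)}{\sqrt R},\qquad l=0.$$

Then (4) holds and $\|\nabla\ell_i\|^2\le2\Gamma^2R$.

Number the queries of iterations $k_1,\dots,k_{r+1}$ from $1$ to $R$. The other iterations between $k_1$ and $k_*$ have total length less than $rB$. We claim that at the $i$th numbered query no piece of index greater than $i$ is active.

By induction, the pieces of index at least $i$ were inactive at all earlier numbered queries. So each $z_j$ with $j\ge i$ is the sum of a common nonpositive term, due to $\rho$, and a number in $[0,\Gamma\sqrt R\,rB]$. Thus $\ell_i-\ell_j\ge9\Gamma^2R$ for $j>i$, and the claim follows from Lemma 1. We also obtain

$$\ell_i\ge\beta(t-\theta_0)-(R+1)\Delta.\tag{17}$$

The rate of $t$ is at least $\pi-\beta$. Therefore each far query of iteration $k_*$ satisfies

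$$t-\theta_0\ge-\beta M\tau+(1-\beta)\xi\tau\ge\xi\tau/2.$$

Now $(R+2)\Delta=O(m^2)$, whereas $\tau\ge m^2n^\eta$. For large $n$, (17) gives $\ell_i\ge\Delta$ at these queries. So $\ell_0$ is inactive there, and $\langle e,\nabla_z\Phi\rangle=-\Gamma$. At the end of $J$ we have $v\ge\Gamma\xi_1\tau-YM\tau=Y\tau$. This proves (A).

**Step 4. The hard function.** We build one module for each selected cell. It consists of three terms: a *driver*, a *gate*, and the amplifier. The driver converts the preceding output into a constant force. The gate withholds that force until the prescribed time.

Let $J_0$ be an empty cell before all iterations, and $J_{I+1}$ an empty cell after them. For $1\le i\le I+1$, let $\Lambda_i$ be $\tau$ plus the length from the beginning of $J_{i-1}$ to the end of $J_i$. Put

$$\gamma_j=4^{r-j},\qquad C_1=12r(r+2)\gamma_0,\qquad g_1=1,\qquad g_i=\frac{Y\tau}{C_1\Lambda_i}\,g_{i-1}.$$

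Module $i$ has new variables $w\in\mathbb R^r$, $u\in\mathbb R^{r+1}$ and $z$, and we write $t=u_{r+1}$. We describe it in the unit $g_i$. That is, a term $\Psi$ enters $f$ as $g_i^2\Psi(\cdot/g_i)$, which has the same smoothness constant.

The *input* of module $i$ is $\hat v=g_{i-1}v/g_i$, where $v$ is the output of module $i-1$. For $i=1$, the input is an additional coordinate.

*Driver.* Let $P_j=\sqrt{2r}\,(e_j-\frac1r\mathbf 1)\in\mathbb R^r$, $G_0^2=2r\gamma_0^2$ and $\Delta_i=6G_0^2\Lambda_i$. The driver is $[\ell_1,\dots,\ell_r]$, where

$$\ell_j=\gamma_0\big(\hat v-u_1+\langle P_j,w\rangle\big)-j\Delta_i .$$

The gradients of these pieces are pairwise orthogonal and have norm $G_0$. Let $\pi_0$ be the sum of their multipliers.

*Gate.* Let $\sigma_j=\gamma_j(u_j-u_{j+1})$ and $s_j=\sigma_j-\theta_j-B$. The gate is

$$[s_1,\ s_1+s_2,\ \dots,\ s_1+\dots+s_r].$$

Its pieces have gradients of norm at most $4^r$, so a piece lying at least $B$ below another is inactive. Its gradient is $\sum_{j=1}^r\pi_j\nabla\sigma_j$, where $\pi_j$ is the sum of the multipliers of index at least $j$. Thus $1\ge\pi_1\ge\dots\ge\pi_r\ge0$.

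*Amplifier.* This is the function $\Phi(t-\theta_0,z)$ of Step 3 for $J_i$.

Let $f$ be the sum of these $I$ modules and a final module $I+1$ that has only a driver. Only consecutive terms share variables, so $f$ is convex and $1$-smooth. If all thresholds $\theta_j$ are nonnegative, then $f\ge0=f(0)$. Start with the first input equal to $C_1\Lambda_1$ and all other variables zero.

We require, in every module $i\le I$,

$$\theta_0=\max_{k\le k_*}t(x^k),\qquad\theta_j=\max_{k\le k_j}\sigma_j(x^k)\quad(1\le j\le r).\tag{18}$$

In case (b), the maximum for $\theta_1$ also includes all queries before iteration $k_1$. The right sides are nonnegative continuous functions of the thresholds. They are bounded, because $\nabla f$ is bounded independently of the thresholds. Brouwer's theorem gives thresholds satisfying (18) in all modules at once.

**Step 5. The trajectory.** We prove by induction on $i$:

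> **(H$_i$)** The new variables of modules $i,i+1,\dots$ vanish up to the beginning of $J_{i-1}$. At the end of $J_{i-1}$, the input of module $i$ is at least $C_1\Lambda_i$.

This holds for $i=1$. Assume (H$_i$).

*The driver stays on.* The rates of $u_1$ and $\langle P_j,w\rangle$ have absolute values at most $\gamma_0$ and $2r\gamma_0$. So, at every iterate up to the end of $J_i$,

$$\gamma_0\,|\langle P_j,w\rangle-u_1|\le\Delta_i/3.\tag{19}$$

By (4), the rate of $\hat v$ is at least $-\gamma_0$. Also $\gamma_0C_1\Lambda_i=(r+2)\Delta_i$. Hence every $\ell_j\ge\Delta_i$ at the iterates from the end of $J_{i-1}$ to the end of $J_i$.

The preceding amplifier can only increase $\hat v$, and the gate can only decrease $u_1$. By orthogonality, the rate of $\ell_j$ is therefore $-G_0^2\omega_j$ plus a nonnegative term independent of $j$. In particular, at the same iterates,

$$\ell_j-\ell_{j'}\ge\Delta_i-G_0^2\Lambda_i>4G_0^2\qquad(1\le j<j').$$

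Consider an iteration in this range. In case (a), only $\ell_1,\dots,\ell_l$ can be active at its $l$th query. Indeed, by induction the pieces of index at least $l$ have changed from their values at the iterate by a common nonnegative amount. So $\ell_l$ exceeds $\ell_0$ and all later pieces by more than $4G_0^2$. In case (b), (8) gives $\ell_1\ge\Delta_i-G_0^2\Lambda_i>4G_0^2$ at each query.

In both cases, $\pi_0=1$ at every query after $J_{i-1}$, up to the end of $J_i$. For the rest of this step let $i\le I$.

*The gate is closed before $k_1$.* As long as $\pi_r=0$ at every query, the variables $t,z$ and those of all later modules stay zero. This is because the amplifier and all later terms vanish at such points.

In case (b), (18) gives $s_1\le-B$ at all queries before iteration $k_1$. Thus $\pi_r=0$ there.

In case (a), (18) gives $s_j\le-B$ for all $j$ at every iterate up to $x^{k_1}$. We claim that $\pi_l=0$ at the $l$th query of each iteration before $k_1$. By induction, the earlier queries of that iteration have not moved $u_l,\dots,u_{r+1}$. So $s_j\le-B$ for $j\ge l$, and the pieces of index at least $l$ are inactive. Since $l\le m=r$, we again get $\pi_r=0$.

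This proves the first assertion of (H$_{i+1}$).

*The gate is open from $k_*$ on.* Using $\partial_t\Phi\ge0$, we find that the rate of $\sigma_j$ is at least

$$\gamma_j^2(4\pi_{j-1}-2\pi_j).\tag{20}$$

We first check that $\sigma_j(x^{k_j})=\theta_j$. For $j\ge2$ this holds because (20) is nonnegative. For $j=1$, the rate is at least $-2\gamma_1^2$ during $J_{i-1}$ and at least $2\gamma_1^2$ afterwards. The length between $J_{i-1}$ and $J_i$ is at least that of $J_{i-1}$. So the maximum over the iterates in (18) is attained at $x^{k_1}$.

In case (b) we must also consider the queries. The gate is closed, so the rate of $\sigma_1$ is exactly $4\pi_0$. By (8), its value at a query of $J_{i-1}$ is at most four times the length of $J_{i-1}$. Its value at a later query is at most its value at the next iterate. Both bounds are at most $\sigma_1(x^{k_1})$.

Now suppose that $\pi_{j-1}=1$ from iteration $k_j$ to the end of $J_i$, as we know for $j=1$. By (20), $\sigma_j$ has rate at least $2$ there. So $s_j\ge B$ at all queries from iteration $k_{j+1}$ to the end of $J_i$. The same already holds for $s_1,\dots,s_{j-1}$. Thus the pieces of index less than $j$ are inactive, and $\pi_j=1$. By induction, $\pi_r=1$ from $k_*$ to the end of $J_i$.

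*The amplifier works.* Apply (A) with $\pi=\pi_r$. Conditions 1 and 2 have been verified. The term $\rho e$ comes from the next driver, so

$$0\le\rho\le\gamma_0g_{i+1}/g_i\le Y.$$

The variables of module $i+1$ vanish at the beginning of $J_i$. Hence its version of (19) also holds at each query of $J_i$ with reach at most $\tau$. If $v\le0$ at such a query, that driver vanishes, and $\rho=0$. This is condition 3.

So $v\ge Y\tau$ at the end of $J_i$, which proves (H$_{i+1}$).

**Step 6. Conclusion.** The last driver has $\ell_1\ge\Delta_{I+1}$ at $x^N$. By Lemma 1, $f(x^N)\ge g_{I+1}^2$. Each iteration is counted in at most two of the $\Lambda_i$, so (14) gives $\prod_i(\Lambda_i/\tau)\le\exp(2K/\zeta)$. Therefore

$$\sqrt{\mathcal E}\ \ge\ \frac{g_{I+1}}{C_1\Lambda_1}\ \ge\ \frac{(Y/C_1)^I\exp(-2K/\zeta)}{C_1\tau}.$$

Take $Y=C_1\exp(3/(c_0\zeta))$. The right side is then at least $\exp(K)/(C_1\tau)$, which tends to infinity by (12). This contradicts (9) and completes the proof. ∎

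We next show that the dependence on $m$ is sharp. Wang, Ma, Yang and Zhou [14] used silver relaxations with exact proximal steps. We compute those steps by Lemma 4, and control the errors through a version of the gluing identities of [7, 15].

**Theorem 8.** *There is an absolute constant $c'$ such that, for all $m$ and $N$, some instance of Algorithm 6 satisfies (8) and*

$$\mathcal E\le c'\,\frac{\log^2(2mN)}{m^2N^p}.$$

*Proof.* Put $\varkappa=m/(C_0\log(2mN))$, where $C_0$ is a large absolute constant. If $\varkappa<2$, use Lemma 5. Otherwise we may assume that $N$ is a power of two, by appending iterations with zero coefficients.

Put $S_i=(1+\sqrt2)^i(\varkappa^2-1)$ and

$$a^k_{lj}=(l-j+1)(1-1/\varkappa)^{l-j},\qquad b^k_j=a^k_{mj}\ \ (j<m),\qquad b^k_m=(\sqrt2-1)S_{i(k)}.$$

Here $2^{i(k)}$ is the largest power of two dividing $k+1$. In the last iteration take $b^k_m=0$ instead. The reaches increase with $l$, so (8) holds. Moreover, $x^{k+1}=y^{k,m}-b^k_m\nabla f(y^{k,m})$.

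The queries of iteration $k$ are the points $y_l$ of Lemma 4 for $g=f+\|\cdot-x^k\|^2/(2S_0)$, with $u_0=x^k$. Indeed, that method gives a linear recurrence with double characteristic root $1-1/\varkappa$, whose solution has the coefficients above.

Let $\mathbf r_k=y^{k,m}+S_0\nabla f(y^{k,m})-x^k=S_0\nabla g(y^{k,m})$. Since $\|x^k-\hat y\|\le\|x^k-x^*\|$, Lemma 4 gives, for large $C_0$,

$$\|\mathbf r_k\|\le5\varkappa^3(1-1/\varkappa)^{(m-2)/2}\|x^k-x^*\|\le\frac{\|x^k-x^*\|}{30N^4}.\tag{21}$$

Consider a dyadic interval of $2^i$ iterations, with first iterate $x$ and last query $w$. Put

$$D(z)=\|w-z\|^2+2S_i\big(f(w)-f(z)\big)+S_i^2\|\nabla f(w)\|^2-\|x-z\|^2.$$

For $i=0$, convexity gives

$$D(z)\le\|x+\mathbf r_k-z\|^2-\|x-z\|^2.\tag{22}$$

For $i\ge1$, let $D_1,D_2$ belong to the two halves of the interval. Let $u$ be the last query of the first half, so that the second half starts at $u-(\sqrt2-1)S_{i-1}\nabla f(u)$. Put $V(z)=f(u)+\langle\nabla f(u),z-u\rangle-f(z)\le0$. Expanding the squares gives

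$$\begin{aligned}D(z)={}&D_1(z)+D_2(z)+(1+\sqrt2)\big(D_2(u)+D_2(w)\big)\\&+2S_{i-1}\big((\sqrt2-1)V(z)+V(w)\big).\end{aligned}\tag{23}$$

Normalize $\|x^0-x^*\|=1$. Suppose that every iteration of the interval starts within distance $2$ of $x^*$. By (21) and (22), their last queries lie within distance $3$, and each single iteration has $D\le N^{-4}$ on that ball. Induction using (23) gives $D\le8^iN^{-4}\le1/N$ on the same ball.

The iterate following $w$ has squared distance from $x^*$ at most $\|w-x^*\|^2+S_i^2\|\nabla f(w)\|^2$, provided that the interval is the longest dyadic one ending at $w$. Thus $\|x^k-x^*\|^2\le1+k/N$ by induction on $k$, and our supposition always holds.

For the whole interval, $D(x^*)\le1$ now gives $f(x^N)-f(x^*)\le1/((\varkappa^2-1)N^p)$. ∎

Finally, we return to the split feasibility problem.

**Theorem 9.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Given $N$ and any nonnegative numbers $\alpha_k,\delta_k,\lambda_k,\mu_k$, there is a finite-dimensional problem (1), not necessarily consistent, with $\|A\|=1$, together with a contraction $F$, a minimizer $x^*$ and a point $x^0\in C\setminus\{x^*\}$, such that (3) satisfies*

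$$\varphi(x^N)-\varphi(x^*)\ge cN^{-p-\varepsilon}\|x^0-x^*\|^2.$$

*Conversely, suitable nonnegative parameters give the error $O(N^{-p})\|x^0-x^*\|^2$ on every finite-dimensional problem (1) with $\|A\|=1$ that has a minimizer.*

*Proof.* For the upper bound, take $\alpha_k=\delta_k=0$ and use Lemma 5.

For the lower bound, consider Algorithm 6 with

$$m=2,\qquad a^k_{21}=\delta_k,\qquad b^k_1=\mu_k\delta_k,\qquad b^k_2=\lambda_k.$$

This is (3) without the projection and the viscosity term. Choose a convex $1$-smooth $f$ on $\mathbb R^d$, with $\min f=0$, and points $x^0,x^*$ whose error ratio exceeds half the bound of Theorem 7(a).

Since $f^*-\frac12\|\cdot\|^2$ is convex, $f$ is the Moreau envelope of a closed convex function $\psi\ge0$ with the same minimizers. For $W>1$ put

$$C=\mathbb R^d,\qquad Ax=(x,0),\qquad Q=\{(z,s):s\ge W+\psi(z)/W\},\qquad Fx=(1-1/W)x.$$

Then

$$\varphi(x)-\frac{W^2}2=\min_z\Big\{\psi(z)+\frac{\psi(z)^2}{2W^2}+\frac12\|x-z\|^2\Big\}.$$

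This function has the same minimizers as $f$ and decreases pointwise to $f$ as $W\to\infty$. Its gradient converges to $\nabla f$ uniformly on bounded sets [16, Theorem 25.7], and $F-I$ tends to zero there. Hence the first $N$ iterates of (3) converge to those of (7). A sufficiently large $W$ gives the assertion. ∎

**Remark 10.** The problems constructed in Theorem 9 are inconsistent, and their contraction constants are close to $1$. We do not determine the optimal exponent for consistent problems alone, or for a contraction fixed in advance. Negative or adaptive coefficients are not covered. For $m=1$, the result of [12] is sharper than Theorem 7. We do not know whether Theorem 7(b) holds without (8).
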